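\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\SRec}{\mathsf{SRec}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hinf}{\mathbf{H}_\infty}
\newcommand{\SD}{\mathbf{SD}}
\newcommand{\logeps}{\log\tfrac1\varepsilon}
\newcommand{\logdel}{\log\tfrac1\delta}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\wt}{wt}
\newcommand{\mypar}[1]{\par\vspace{.2cm}\noindent\textsc{#1}}

\title{A Simpler Proof for the Kanukurthi--Reyzin\\ Robust Fuzzy Extractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
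A robust fuzzy extractor derives a key $R$ from a noisy secret with the
help of a public string $P$, and detects tampering with $P$. Kanukurthi
and Reyzin constructed one that withstands an unbounded adversary who has
seen both $P$ and $R$. From an $n$-bit secret whose min-entropy $m$ is
sufficiently far above $n/2$, it extracts $m-n/2$ bits, less terms that
pay for security and for correcting Hamming errors with a linear sketch.

We give a short, self-contained proof of their theorem, for the same
construction and all the parameters it covers. Uniformity of the key and
robustness both follow from one change of variables, carried out for a
uniform secret. The proof needs no conditional entropy, and it never
analyzes how the errors are correlated with the secret.
\end{abstract}

\section{Introduction}

Suppose that Dana wants to lock her files with her fingerprint. A scan $w$
is hard to guess, but it is not uniform, and tomorrow's scan $w'$ will
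differ from it in a few places. She therefore runs a procedure $\Gen(w)$
that returns a nearly uniform key $R$ and a helper string $P$. She leaves
$P$ on a server, and later gets her key back as $\Rep(w',P)$. Such a pair
of procedures is a \emph{fuzzy extractor}.

A dishonest server may return some $P'\ne P$, hoping to make Dana work with
a wrong key. The extractor is \emph{robust} if $\Rep$ is very likely to
reject $P'$. By then Dana may have used $R$ in ways that reveal it, so we
ask for rejection even when the server knows $R$. This is
\emph{post-application} robustness.

Proving it looks delicate. The helper string and the key both leak
information about $w$. The errors in $w'$ may depend on $w$. Moreover, by
altering the error-correcting part of $P$, the server alters the very secret
with which Dana checks $P$. We show that, for the construction of Kanukurthi
and Reyzin, little work is needed to handle all three issues.

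\mypar{Prior Work.}
Fuzzy extractors come from~\cite{DORS08}, and robust ones
from~\cite{BDKOS05,DKRS06}. Write $n$ for the length of $w$ and $m$ for its
min-entropy. For general sources, with no set-up and an unbounded adversary,
robustness requires $m$ to be at least about $n/2$~\cite{DW09}; a trusted
random string removes this barrier~\cite{CDFPW08}. Ignoring the costs of
security and error correction, Dodis et al.~\cite{DKRS06} extracted
$(2m-n)/3$ bits with post-application robustness. Kanukurthi and
Reyzin~\cite{KR08} raised this to $(2m-n)/2$, and the two works were merged
in~\cite{DKKRS12}. The errorless protocol was later studied against quantum
adversaries~\cite{ACLV19}, and related polynomial tags have been used for
other source models~\cite{PJS23}.

Our method for passing from uniform secrets to weak ones is taken from Dodis
and Yu~\cite{DY13}, who build on Barak et al.~\cite{BDKPPSY11}: bound a
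forger by a first moment under the uniform distribution, and a distinguisher
by a second moment. In particular, Lemma~\ref{lem:ext} below is their
alternative to the leftover hash lemma, with a sketch and a tag carried
along. The first-moment argument is standard for one-time authentication with
weak keys (see~\cite{Dod13}), and it appears as intuition
in~\cite[Section~4.1]{KR08}. We therefore claim no novelty for our robustness
argument in the errorless case.

\mypar{Our Results.}
We reprove the main result of~\cite{KR08}, both without errors (Theorem~1
there) and with Hamming errors (Theorem~3 there). The latter concerns a
linear sketch of rank $k$ that corrects $t$ errors, with $n-k$ even. It says
that if $m\ge (n+k)/2+2\logeps$, then the construction yields a key that is
$\eps$-close to uniform, with post-application robustness $\delta$, for every
key length
\begin{equation}\label{eq:KR}
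\ell\le m-\frac n2-k-\log B
-\log\Bigl(2\Bigl\lceil\frac{k}{n-k}\Bigr\rceil+2\Bigr)-\logdel ,
\end{equation}
where $B$ is the number of $n$-bit strings of weight at most $t$.

Two observations shorten the proof. First, when $w$ is uniform, one field
element $a$ inside it is independent of everything the adversary sees.
Changing the seed or the sketch changes the output by a nonconstant polynomial
in $a$. This gives uniformity of the key as well as robustness. Second, the
noisy reading $w'$ can be left out of the analysis. A forgery can be accepted
only under a string that is within distance $2t$ of $w$ and has the forged
sketch. There are at most $B$ such strings, and a union bound covers them.

As by-products, $\eps$ improves to $\eps/2$, and $B$ improves to the list size
of the underlying code at radius $2t$. We also have $k/2$ in place of the term
$k$ in~\eqref{eq:KR}, but that saving is already implicit in the proof
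in~\cite{KR08}.

\section{Preliminaries}

\mypar{Notation.}
Bit strings are vectors over $\F_2$, and $\wt$ is Hamming weight. We write
$\|$ for concatenation and $[z]_1^v$ for the first $v$ bits of $z$. The field
$\F_{2^r}$ is identified with $\zo^r$ through any basis over $\F_2$. The
uniform distribution on $\zo^n$ is $U_n$. Logarithms are binary, and
$0<\eps,\delta\le1$. The statistical distance $\SD(X,Y)$ is the largest
\emph{advantage} $\E T(X)-\E T(Y)$ of a test $T$ with values in $\zo$.

\mypar{Min-entropy.}
For $W$ distributed over $\zo^n$, the condition $\hinf(W)\ge m$ means that
$\Pr[W=w]\le 2^{-m}$ for all $w$. Comparing the two sums term by term, we get
\begin{equation}\label{eq:dom}
\E\varphi(W)\le 2^{n-m}\,\E\varphi(U_n)
\qquad\text{for every function }\varphi\ge0 .
\end{equation}
This is the only way in which we use entropy. Applied to a square, it gives
extraction.

\begin{lemma}[after \cite{DY13}]\label{lem:ext}
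Let $s$ be a function on $\zo^n$, and let $y_i:\zo^n\to\zo^{v+\ell}$ for $i$ in
a finite set $I$. Suppose that for uniform $w$, given any value of $s(w)$, the
strings $y_i(w)$ are uniform and pairwise independent. Draw $w$ from a source
$W$ with $\hinf(W)\ge m$, and independently draw a uniform $i\in I$. Write
$y_i(w)=\sigma\|R$ with $|R|=\ell$, and put $P=(s(w),i,\sigma)$. Then
\[
\SD\bigl((R,P),\,U_\ell\times P\bigr)\le\tfrac12\sqrt{2^{n-m}/|I|}\,.
\]
\end{lemma}

\begin{proof}
Fix a test $T$. For the pair $(R,P)$ computed from $w$ and $i$, let
$D_i(w)=T(R,P)-2^{-\ell}\sum_{\rho\in\zo^\ell}T(\rho,P)$, and let $G(w)$ be the
average of $D_i(w)$ over $i\in I$. The advantage of $T$ is $\E G(W)$.

Take $w$ uniform and condition on $s(w)$. Given also $\sigma$, the string $R$
is uniform, so $D_i$ is a bit minus its mean. Thus $D_i$ has mean $0$ and
variance at most $1/4$. The $D_i$ are pairwise independent, because the $y_i$
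are. Hence $\E[G(U_n)^2]\le 1/(4|I|)$, and~\eqref{eq:dom} gives
$(\E G(W))^2\le\E[G(W)^2]\le 2^{n-m}/(4|I|)$.
\end{proof}

\mypar{Sketches and Fuzzy Extractors.}
We use the notions of~\cite{DORS08,DKRS06}, specialized to the Hamming metric.

\begin{definition}
A \emph{linear sketch for $t$ errors} is a $k\times n$ matrix $\sS$ of rank $k$
over $\F_2$, with an efficient procedure $\SRec$ such that
$\SRec(w',\sS w)=w$ whenever $\wt(w-w')\le t$.
\end{definition}

The deterministic, linear, surjective secure sketches assumed in~\cite{KR08}
are of this form.

\begin{definition}
Let $\Gen$ and $\Rep$ be efficient procedures, where $\Gen(w)$ outputs a pair
$(R,P)$ with $R\in\zo^\ell$. They form an
\emph{$(m,\ell,t,\eps)$-fuzzy extractor with post-application robustness
$\delta$} if the following hold for every joint distribution $(W,W')$ with
$\hinf(W)\ge m$ and with $\wt(W-W')\le t$ always. Here
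$(R,P)\leftarrow\Gen(W)$.
\begin{enumerate}
\item \emph{Correctness:} $\Rep(W',P)=R$.
\item \emph{Extraction:} $\SD((R,P),U_\ell\times P)\le\eps$.
\item \emph{Robustness:} every unbounded adversary $\adv$ succeeds with
probability at most $\delta$. Success means that $P'=\adv(R,P)$ satisfies
$P'\ne P$ and $\Rep(W',P')\ne\bot$.
\end{enumerate}
\end{definition}

In the constructions below, $\Rep$ rejects any helper string of the wrong
format.

\section{The Robust Extractor Without Errors}\label{sec:errorless}

We begin with $w'=w$, where the change of variables is easiest to see.
Section~\ref{sec:errors} does not depend on this section.

\mypar{Construction \cite{KR08}.}
Let $n$ be even, $\F=\F_{2^{n/2}}$, and $v+\ell=n/2$. Write $w=a\|b$ with
$a,b\in\F$, and put $y_i(w)=ia+b$ for $i\in\F$.
\begin{description}
\item[$\Gen(w)$:] Draw a uniform $i\in\F$ and split $y_i(w)=\sigma\|R$ with
$|\sigma|=v$. Output $R$ and $P=(i,\sigma)$.
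\item[$\Rep(w,(i',\sigma'))$:] If $y_{i'}(w)$ begins with $\sigma'$, output its
last $\ell$ bits. Otherwise output $\bot$.
\end{description}

\begin{theorem}\label{thm:errorless}
Let $n$ be even, $m\ge n/2+2\logeps$, and $\ell\le m-n/2-\logdel$. Then this
construction is an $(m,\ell,0,\eps/2)$-fuzzy extractor with post-application
robustness $\delta$.
\end{theorem}

\begin{proof}
Correctness is immediate. For each $i$, the map $(a,b)\mapsto(a,y_i)$ is a
bijection. So for uniform $w$, the elements $a$ and $y_i$ are uniform and
independent. Since $y_j=y_i+(j-i)a$, the $y_i$ are pairwise independent.

\mypar{Extraction.}
Lemma~\ref{lem:ext}, with $s$ constant and $I=\F$, bounds the distance by
$\frac12\sqrt{2^{n/2-m}}\le\eps/2$.

\mypar{Post-Application Robustness.}
A forgery with $i'=i$ always fails. For uniform $w$, fix $i$, $y_i$ and the
coins of $\adv$, and hence $(i',\sigma')$. If $i'\ne i$, then $y_{i'}$ is still
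uniform, and it begins with $\sigma'$ with probability $2^{-v}$.
Apply~\eqref{eq:dom} to the probability $\varphi(w)$ of success on $w$. The
probability of success on $W$ is at most $2^{n-m-v}\le\delta$.
\end{proof}

\section{Tolerating Hamming Errors}\label{sec:errors}

With errors, the helper string also carries the sketch $s=\sS w$, and the tag
has to protect it.

\mypar{Construction \cite{KR08}.}
Let $\sS$ be a linear sketch for $t$ errors, with $n'=n-k$ positive and even.
Let $\F=\F_{2^{n'/2}}$ and $v+\ell=n'/2$. Complete $\sS$ to an invertible
matrix by a block $\sS^\perp$ of $n'$ further rows. This gives $w$ the linear
coordinates $(s,a,b)$, where
\[
s=\sS w,\qquad a\|b=\sS^\perp w,\qquad a,b\in\F .
\]
Put $L=2\lceil k/n'\rceil$. Pad $s$ with zeros and read it as $L$ elements
$s_{L-1},\dots,s_0$ of $\F$. For $i\in\F$ define
\[
f_{s,i}(x)=x^{L+3}+s_{L-1}x^{L+1}+\dots+s_0x^2+ix,
\qquad y_i(w)=f_{s,i}(a)+b .
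\]
\begin{description}
\item[$\Gen(w)$:] Draw a uniform $i\in\F$ and split $y_i(w)=\sigma\|R$ with
$|\sigma|=v$. Output $R$ and $P=(s,i,\sigma)$.
\item[$\Rep(w',(s',i',\sigma'))$:] Let $w^*=\SRec(w',s')$. If
$\wt(w^*-w')\le t$, $\sS w^*=s'$, and $y_{i'}(w^*)$ begins with $\sigma'$,
output the last $\ell$ bits of $y_{i'}(w^*)$. Otherwise output $\bot$.
\end{description}

Recall that $B$ counts the strings of weight at most $t$. The list size of the
code $\ker\sS$ at radius $2t$ is
\[
\Lambda=\max_{z\in\zo^k}\,\bigl|\{u:\ \wt(u)\le 2t,\ \sS u=z\}\bigr| .
\]
We have $\Lambda\le B$. Indeed, each $u$ counted here is within distance $t$ of
some $e$ of weight at most $t$, and then $u=\SRec(e,z)$.

\begin{theorem}\label{thm:main}
Let $\sS$ be a linear sketch of rank $k$ for $t$ errors, with $n-k$ positive
and even. Suppose that $m\ge(n+k)/2+2\logeps$ and
\[
\ell\le m-\frac{n+k}{2}-\log\Lambda-\log(L+2)-\logdel .
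\]
Then this construction is an $(m,\ell,t,\eps/2)$-fuzzy extractor with
post-application robustness $\delta$.
\end{theorem}

Since $\Lambda\le B$, the condition on $\ell$ follows from~\eqref{eq:KR}. So
the theorem contains~\cite[Theorem~3]{KR08}.

\begin{proof}
If $s'=s$, then $w^*=w$. This gives correctness. For each $i$, the map
$w\mapsto(s,y_i,a)$ is a bijection onto $\zo^k\times\F\times\F$, because
$b=y_i-f_{s,i}(a)$. Hence
\begin{equation}\label{eq:hidden}
\text{for uniform $w$, the values $s$, $y_i$ and $a$ are uniform and mutually
independent.}
\end{equation}

\mypar{Extraction.}
By~\eqref{eq:hidden} and the identity $y_j=y_i+(j-i)a$, for uniform $w$ the
$y_i$ are uniform and pairwise independent given $s$. Lemma~\ref{lem:ext}, with
$I=\F$, bounds the distance by $\frac12\sqrt{2^{(n+k)/2-m}}\le\eps/2$.

\mypar{Post-Application Robustness.}
Fix $i$ and the coins of $\adv$, so that $P'=(s',i',\sigma')$ is a function of
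$(s,y_i)$. Call $w$ \emph{bad} if $(s',i')\ne(s,i)$ and some string $u$
satisfies
\begin{gather}
\wt(u)\le 2t,\qquad \sS u=s'-s,\label{eq:shift}\\
[y_{i'}(w+u)]_1^v=\sigma'.\label{eq:tag}
\end{gather}
If $\adv$ succeeds, then $w$ is bad, whatever $w'$ was: take $u=w^*-w$, and
note that $(s',i')=(s,i)$ would force $w^*=w$ and then $P'=P$.
By~\eqref{eq:dom}, $\adv$ succeeds with probability at most
$2^{n-m}\Pr[U_n\text{ is bad}]$.

So take $w$ uniform and condition on $(s,y_i)$. This fixes $P'$ and the at most
$\Lambda$ solutions of~\eqref{eq:shift}, while $a$ remains uniform
by~\eqref{eq:hidden}. We may assume $(s',i')\ne(s,i)$. Fix a solution $u$ and
write $\sS^\perp u=\alpha\|\beta$. Then $w+u$ has coordinates
$(s',a+\alpha,b+\beta)$, so
\[
y_{i'}(w+u)=y_i+\beta+g(a),\qquad\text{where}\quad
g(x)=f_{s',i'}(x+\alpha)-f_{s,i}(x).
\]
The polynomial $g$ has degree at most $L+2$, and it is not constant. Indeed,
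its coefficient of $x^{L+2}$ is $(L+3)\alpha=\alpha$, as $L$ is even; and if
$\alpha=0$, then $g$ is the difference of two distinct polynomials with no
constant term.

Thus $g$ takes each value at most $L+2$ times. Condition~\eqref{eq:tag}
confines $g(a)$ to $2^\ell$ values, so it holds with probability at most
$(L+2)2^\ell/|\F|=(L+2)2^{-v}$. By a union bound over $u$, the adversary
succeeds with probability at most
\[
\Lambda(L+2)\,2^{n-m-v}=\Lambda(L+2)\,2^{\ell-m+(n+k)/2}\le\delta .\qedhere
\]
\end{proof}

Two extensions noted in~\cite{KR08} also follow. First, suppose that the error
$\Delta=W'-W$ is independent of $W$, and fix it. The shift $u=w^*-w$ is within
distance $t$ of $\Delta$, so it equals $\SRec(\Delta,s'-s)$. Only this $u$
needs to be considered, and the factor $\Lambda$ disappears.

Second, suppose that the adversary holds side information $Z$, independent of
the coins of $\Gen$, with $\E_{z\leftarrow Z}2^{-\hinf(W\mid Z=z)}\le2^{-m}$.
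Our bounds on distance and on forgery hold for every entropy level $m$, and
they are increasing and concave in $2^{-m}$. Applying them for each $z$ and
averaging gives the average-case versions of both theorems.

\subsection{When the Key Must Be Closer to Uniform}

This subsection is not needed for the theorems above. For smaller $\eps$,
\cite[Sections~3.1 and~5.1]{KR08} suggest discarding the last bits of $y_i$. We
make no claim about that variant. The truncated family is not universal, since
two inputs that differ only in a discarded bit of $b$ collide under every seed.
Instead we shorten $b$ and lengthen $a$, as in the unbalanced split
of~\cite{DKRS06}.

Let $h=v+\ell\le n'/2$ and $r=n'-h$, where $n'$ may now be odd. Take
$a,i\in\F_{2^r}$ and $b\in\zo^h$. Pad $s$ to $L$ elements of $\F_{2^r}$, and set
$y_i(w)=[f_{s,i}(a)]_1^h+b$. Then~\eqref{eq:hidden} still holds, and the two
identities in the proof become
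\[
y_j=y_i+[(j-i)a]_1^h,\qquad y_{i'}(w+u)=y_i+\beta+[g(a)]_1^h .
\]
Lemma~\ref{lem:ext}, with $|I|=2^r$, bounds the distance by
$\frac12\sqrt{2^{k+h-m}}$. Condition~\eqref{eq:tag} confines $g(a)$ to
$2^{r-v}$ of the $2^r$ field elements, so the forgery bound remains
$\Lambda(L+2)2^{n-m-v}$. We therefore get distance $\eps/2$ and robustness
$\delta$ whenever
\[
v\ge n-m+\log\bigl(\Lambda(L+2)\bigr)+\logdel
\qquad\text{and}\qquad
v+\ell\le\min\bigl\{n'/2,\ m-k-2\logeps\bigr\}.
\]
Without errors, take $k=0$ and use $ix$ in place of $f_{s,i}(x)$. Then $u=0$
and $g$ has degree one, so $\Lambda(L+2)$ is replaced by $1$. For
$m<n/2+2\logeps$ this gives $\ell=2m-n-\logdel-2\logeps$, up to rounding, which
is the length sought in~\cite[Section~3.1]{KR08}.

\section{Comparison with the Proof of \cite{KR08}}

\mypar{Extraction.}
The proof in~\cite{KR08} establishes a separate property of the construction,
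universality over the choice of seed. It then invokes three quoted results: a
chain rule for average min-entropy, an average-case leftover hash lemma
(extended to hash functions that depend on the side information), and a lemma
that restores the true marginal of $P$ at the cost of a factor of $2$. Here the
variance computation in Lemma~\ref{lem:ext} replaces all three. Its hypothesis
comes from~\eqref{eq:hidden}, which robustness needs anyway.

\mypar{Robustness.}
The proof in~\cite{KR08} reveals the error $w'-w$ to the adversary, and quotes
a claim from~\cite{DKRS06} that she can then compute the shift in the
verification key. It counts secrets for each error, each transcript and each
possible forged key, and sums over transcripts. It then averages over errors,
and uses the chain rule again to pay for having revealed them. Here the bad
event does not mention $w'$, so nothing is revealed and no shift has to be
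computed. Inequality~\eqref{eq:dom} does the summation in one step.

We keep the argument that $g$ is nonconstant, which is the one
in~\cite{KR08} and goes back to~\cite{DKRS06,CDFPW08}. Apart from elementary
probability and linear algebra, the only fact we use without proof is that a
nonzero polynomial of degree $d$ over a field has at most $d$ roots.

\end{document}
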